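# The Price of Removing Cancellation: A Near-Optimal Black-Box Reduction for Constrained Bandits and Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online learning with $m$ constraints in an arbitrary stationary environment. Many algorithms for this problem bound only signed sums of regret and violation, in which good rounds hide bad ones. Cancellation-free guarantees have so far been obtained by designing a new algorithm for each model. We show that cancellation can be removed from *any* algorithm that can forecast the values of its own policies. If its signed sums after $n$ steps are at most $R\sqrt n$ and its forecasts have total squared error $U$, a wrapper based on recursive least squares attains cancellation-free regret and violation $\tilde O(R\sqrt{mT}+U^{1/4}\sqrt{RT})$. The wrapper needs no Slater condition and does not use the budgets. The smaller of this rate and the explore-then-commit rate $(RT)^{2/3}$ is optimal in all four parameters, up to the square root of a logarithm. If the forecasts come with confidence widths, the guarantee holds in every round. As consequences, we obtain per-round suboptimality and violation $\tilde O(\sqrt{mK\,\mathrm{Reg}_{\mathsf{Sq}}/t})$ for contextual bandits with regression oracles and an unknown context distribution, and $\tilde O(\sqrt{md^3H^4/t})$ for linear constrained MDPs, both without Slater's condition.

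## 1 Introduction

In constrained bandits and constrained Markov decision processes (CMDPs), a learner repeatedly deploys a policy and tries to minimize loss while keeping several expected costs within budgets. A supervisor that picks a controller for each flight of a drone, or each day in a building, faces this problem (Pandit et al., 2026). Such a supervisor cannot make up for an unsafe week by being overcautious in the next one.

**Signed and cancellation-free guarantees.** Lagrangian and virtual-queue methods bound the signed sum of the excess costs. That sum can vanish although half of the deployed policies are far from feasible. A cancellation-free, or strong, guarantee bounds the sum of the positive parts. Efroni et al. (2020) drew attention to this distinction for CMDPs. Pandit et al. (2026) obtained cancellation-free guarantees for contextual bandits with regression oracles, using one constraint, a known Slater margin and, for budgets on average, a known context distribution. They leave open how to dispense with the known margin, how to handle several constraints, and how to reach reinforcement learning.

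A more basic question lies behind these three. *Given an algorithm with a signed guarantee, what does it cost to make it cancellation-free?*

**Our approach.** The uniform mixture of the algorithm's first $n$ policies is already nearly optimal and nearly feasible. However, it runs the newest policy only with probability $1/n$, so learning almost stops. We give the newest policy much more mass and take that mass from past policies *with similar forecasts*. The value of the mixture then barely moves.

How much to take from each past policy is decided by a weighted regression. Its weights keep all probabilities nonnegative, and the regression does not amplify forecast errors. The original algorithm sees only the data it requested, so its guarantee is unaffected.

**Contributions.**

- We give a black-box reduction with cancellation-free regret and violation $\tilde O(R\sqrt{mT}+U^{1/4}\sqrt{RT})$ (Theorem 9).
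- With confidence widths, the reduction gives a $t^{-1/2}$ bound in every round, and zero violation if a safe fallback is known (Theorem 10 and Corollary 11).
- We prove a matching lower bound against all learners (Theorem 12). The factor $\sqrt m$ is necessary even with exact forecasts, and without useful forecasts the rate is $T^{2/3}$.
- In contextual bandits and linear CMDPs, we construct forecasts for an arbitrary algorithm (Theorems 14 and 15). For budgets on average, this resolves the three questions above.

### 1.1 Related Work

Cancellation-free bounds are known for tabular CMDPs (Efroni et al., 2020; Müller et al., 2024; Stradi et al., 2025). For linear CMDPs, Ghosh et al. (2024) bound the cancellation-free violation. Kitamura et al. (2025) obtain safety in every episode from a safe baseline, and Peng et al. (2026) obtain $\sqrt T$ strong bounds under Slater's condition. Zhou (2026) removes that condition and proves $\tilde O(d^{5/2}H^2\sqrt T)$ for one constraint. That result uses a weaker normalization of the transitions than ours. Ours allows many constraints and bounds each episode.

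For contextual bandits, Slivkins et al. (2023) and Sarkar and Sinha (2026) give reductions to regression. According to Pandit et al. (2026), concurrent work of Sarkar and coauthors also bounds the cancellation-free violation, but not the cancellation-free regret. Ben Yahmed (2026) avoids Slater's condition by assuming pointwise confidence intervals. Each of these works analyzes a particular algorithm.

The closest reduction we know is that of Cai et al. (2025), which turns average iterates into last iterates in games. It reconstructs the feedback of the newest iterate from exact linear feedback on the averages, which is not available here. Uniform last-iterate guarantees without constraints were introduced by Liu et al. (2024).

Two ingredients of our wrapper are borrowed. Mixing policies so that an *estimated* value hits a target is the device of Pandit et al. (2026). Our regression weights are a variant of online $\ell_1$ Lewis weights (Woodruff and Yasuda, 2023). The tools used in the applications are credited where they appear.

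## 2 Problem Setup

**Protocol.** Let $\Pi$ be a set of policies. Running $\pi\in\Pi$ produces an observation with a fixed unknown law $P_\pi$. In each round $t=1,\dots,T$, the learner chooses a distribution $p_t$ on $\Pi$, draws a policy from it, runs that policy and sees the observation. Here $p_t$ is the conditional law of the policy given the entire history. A round may be one bandit interaction or a whole episode.

**Policies and values.** Each policy has an unknown value $v(\pi)\in[0,1]^{m+1}$, where $m\ge1$. Coordinate $0$ is its expected loss and coordinates $1,\dots,m$ are its expected costs. Put $v(p)=\mathbb E_{\pi\sim p}v(\pi)$. Given budgets $b_1,\dots,b_m$ that some $p$ meets, let
$$b_0=\inf\{v_0(p): v_i(p)\le b_i\text{ for } i=1,\dots,m\},\qquad \Delta_i(p)=v_i(p)-b_i .$$

**Performance measures.** For $i=0,\dots,m$, define
$$\mathrm{Viol}_i(T)=\sum_{t=1}^T\Delta_i(p_t)^+ .$$
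Thus $\mathrm{Viol}_0$ is the cancellation-free regret, and the others are the cancellation-free violations.

**The base algorithm.** At step $n$, a base algorithm outputs a policy $\pi_n$ and a forecast $u_n\in[0,1]^{m+1}$. It then waits for one observation from $P_{\pi_n}$. We write $v_n=v(\pi_n)$ and $\bar v_n=\frac1n\sum_{s\le n}v_s$. The following assumptions concern the base algorithm run on its own.

**Assumption 1 (Signed guarantee).** For some $R\ge1$, with probability at least $1-\zeta$, we have $\sum_{s\le n}\Delta_i(\pi_s)\le R\sqrt n$ for all $n\le T$ and all $i$.

**Assumption 2 (Forecasts).** With probability at least $1-\zeta$, we have $\sum_{n\le T}(u_{n,i}-v_{n,i})^2\le U$ for all $i$.

Assumption 2 is the usual guarantee of an online regression oracle. For example, if $v$ lies in a known finite class $\mathcal V$ and bounded unbiased samples of it are observed, then $U=O(\log((m+1)|\mathcal V|/\zeta))$ is achievable (Foster and Rakhlin, 2020). For guarantees in every round we use the following instead.

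**Assumption 3 (Certified forecasts).** The base algorithm also outputs widths $c_n\in[0,1]$. With probability at least $1-\zeta$, we have $\|u_n-v_n\|_\infty\le c_n$ and $\sum_{s\le n}c_s\le W\sqrt n$ for all $n\le T$.

**Parameters.** Let $z_n=(1,u_n)$ under Assumption 2 and $z_n=(1,u_n,c_n)$ under Assumption 3. The dimension $k$ of $z_n$ is $m+2$ or $m+3$. The wrapper has one parameter, $S\ge k$. Put $L=\log(e(m+1)T/\zeta)$. The notation $\tilde O$ hides logarithmic factors in all parameters, including $1/\zeta$.

## 3 The Algorithm

### 3.1 The regression weights

Let $\Lambda_0=\mathrm{diag}(0,1,\dots,1)\in\mathbb R^{k\times k}$ and $w_1=S$. Define
$$\Lambda_n=\Lambda_{n-1}+\frac{z_nz_n^\top}{w_n}\quad(n\ge1),\qquad w_n=\max\Big\{\frac Sn,\ \min\big\{1,\|z_n\|_{\Lambda_{n-1}^{-1}}\big\}\Big\}\quad(n\ge2).$$
A Schur complement gives $\det\Lambda_1=1/S$, so these inverses exist. For $s\le n$, let
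$$\beta_{n,s}=z_n^\top\Lambda_n^{-1}z_s/w_s .$$
These coefficients express the newest forecast through all forecasts made so far.

**Lemma 4 (Small coefficients).** For every sequence of forecasts and every $n$:

1. $|\beta_{n,s}|\le w_n$ for all $s\le n$;
2. $\sum_{s\le n}\beta_{n,s}=1$ and $\big\|z_n-\sum_{s\le n}\beta_{n,s}z_s\big\|_\infty\le w_n$;
3. $\sum_{s\le n}w_s\le5S\log(en)$.

The proof is in Appendix A.

### 3.2 The played mixture

Set
$$q_n=\frac1{nw_n},\qquad r_{n,s}=\frac1n-q_n\beta_{n,s}.$$
By Lemma 4, $r_{n,s}\in[0,2/n]$ and $q_n+\sum_{s\le n}r_{n,s}=1$. These numbers therefore form a probability distribution.

> **Algorithm: Forecast-Matched Replay.**
> Set $n=1$ and obtain $\pi_1,z_1$ from the base algorithm. For $t=1,\dots,T$, do exactly one of the following.
>
> 1. With probability $q_n$, run $\pi_n$ and pass the observation to the base algorithm. Obtain $\pi_{n+1},z_{n+1}$, increase $n$ by one, and update the weights.
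> 2. With probability $r_{n,s}$, for $s=1,\dots,n$, run $\pi_s$ and discard the observation.

A rank-one update of $\Lambda_n^{-1}$ takes $O(m^2)$ operations. The index $s$ can be drawn by rejection sampling, because $r_{n,s}\le2/n$ and $q_n\le1/3$. The expected overhead is thus $O(m^2)$ operations per round.

Let $n_t$ be the value of $n$ at the start of round $t$. If $n_t=n$, then by construction
$$v(p_t)=\bar v_n+q_n\rho_n,\qquad\text{where }\ \rho_n=v_n-\sum_{s\le n}\beta_{n,s}v_s. \tag{1}$$

## 4 The Tracking Guarantee

We need two facts: the term $q_n\rho_n$ in (1) is small, and $n_t$ grows quickly. The first holds because $\rho_n$ is the residual of a regression of the true values on the forecasts.

**Lemma 5 (No amplification of errors).** For every $i$ and every realization,
$$\sum_{n\le T}q_n\rho_{n,i}^2\le1+\frac1S\sum_{n\le T}(u_{n,i}-v_{n,i})^2 .$$

For the second, we use a coupling. Draw in advance a run of $T$ steps of the base algorithm alone, and reveal its $n$-th observation when the wrapper takes branch 1 with index $n$. This gives the correct joint law, since replays never reach the base algorithm. In particular, Assumptions 1–3 remain valid inside the wrapper.

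Continue the wrapper beyond round $T$ if necessary, and let $\tau_n$ be the number of rounds with index $n$. Given the base run, $\tau_1,\dots,\tau_T$ are independent geometric variables with means $1/q_n$.

**Lemma 6 (Waiting times).** Let $\tau_n$ be finitely many independent geometric variables on $\{1,2,\dots\}$ with means $\mu_n$. Let $a_n\ge0$ satisfy $a_n\mu_n\le M$. With probability at least $1-e^{-x}$,
$$\sum_na_n\tau_n\le2\sum_na_n\mu_n+2Mx .$$

**Lemma 7 (Tracking).** With probability at least $1-\zeta$,
$$n_t\ge\frac{t}{12SL}\qquad\text{for all }t\le T. \tag{2}$$
Under Assumption 2, with probability at least $1-2\zeta$,
$$\sum_{t\le T}\big(v_i(p_t)-\bar v_{n_t,i}\big)^2\le2L\Big(1+\frac US\Big)\qquad\text{for all }i. \tag{3}$$

The proofs are in Appendix B.

## 5 Master Inequality and the Two Bounds

**Lemma 8 (Master inequality).** On the events of Assumption 1 and (2), for all $t\le T$ and all $i$,
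$$\Delta_i(p_t)^+\le R\sqrt{12SL/t}+\big|v_i(p_t)-\bar v_{n_t,i}\big| .$$

*Proof.* Assumption 1 gives $\bar v_{n,i}-b_i\le R/\sqrt n$. Take $n=n_t$ and apply (2). ∎

**Theorem 9 (Cancellation-free regret and violation).** Under Assumptions 1 and 2, with probability at least $1-4\zeta$, for all $i=0,\dots,m$,
$$\mathrm{Viol}_i(T)\le\Big(9R\sqrt S+2\sqrt{U/S}\Big)\sqrt{LT}.$$
With $S=\max\{m+2,\sqrt U/R\}$, this gives
$$\mathrm{Viol}_i(T)\le11\sqrt L\,\max\Big\{R\sqrt{(m+2)T},\ U^{1/4}\sqrt{RT}\Big\}.$$

*Proof.* Sum Lemma 8 over $t$. The first terms total at most $2R\sqrt{12SLT}$. By Cauchy–Schwarz and (3), the second terms total at most $\sqrt{2LT(1+U/S)}$. Since $R\sqrt S\ge1$, the first claim follows. For the stated $S$ we have $\sqrt{U/S}\le R\sqrt S$, which gives the second. ∎

In particular, for a fixed number of constraints and $U=O(R^2)$, removing cancellation costs only a factor $O(\sqrt L)$.

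**Theorem 10 (Every round).** Under Assumptions 1 and 3, with $S=m+3$, with probability at least $1-3\zeta$,
$$\max_{0\le i\le m}\Delta_i(p_t)\le\varepsilon_t:=(R+2W+2)\sqrt{\frac{12(m+3)L}{t}}\qquad\text{for all }t\le T .$$

*Proof.* Let $n=n_t$ and $\bar c_n=\frac1n\sum_{s\le n}c_s$. Recall that $q_nw_n=1/n$ and $q_n|\beta_{n,s}|\le1/n$. Applying Lemma 4(2) to the width coordinate gives
$$q_nc_n\le\frac1n+\bar c_n .$$
Now replace each $v_{s,i}$ in $\rho_{n,i}$ by $u_{s,i}$, with error at most $c_s$, and apply Lemma 4(2) to that forecast coordinate. This gives
$$q_n|\rho_{n,i}|\le\frac1n+q_nc_n+\bar c_n\le\frac2n+2\bar c_n\le\frac{2+2W}{\sqrt n}.$$
Combine this with (1), (2) and Lemma 8. ∎

In Theorem 10 the wrapper uses none of $R$, $W$, $T$, $\zeta$ or $b$. The standard device of mixing with a safe policy now removes all violation.

**Corollary 11 (Zero violation).** In the setting of Theorem 10, suppose that $R$ and $W$ are known, and that a known policy $\pi^{\rm safe}$ has $\Delta_i(\pi^{\rm safe})\le-\delta$ for all $i\ge1$, with $\delta\in(0,1]$ known. Then there is a learner such that, with probability at least $1-4\zeta$, every $p_t$ is feasible and
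$$\mathrm{Viol}_0(T)\le4\varepsilon_1\big(2\sqrt T+\log(1/\zeta)\big)/\delta .$$

*Proof.* When the wrapper has completed $j-1$ rounds, execute its next round with probability $\alpha_j=\delta/(\delta+\varepsilon_j)$, and otherwise run $\pi^{\rm safe}$. On the event of Theorem 10, each excess cost is at most $\alpha_j\varepsilon_j-(1-\alpha_j)\delta=0$. The excess loss is at most $\alpha_j\varepsilon_j+1-\alpha_j\le2\alpha_j\varepsilon_j/\delta=:a_j$. Apply Lemma 6 with $\mu_j=1/\alpha_j$ and $M=2\varepsilon_1/\delta$, and use $\sum_{j\le T}\varepsilon_j\le2\varepsilon_1\sqrt T$. ∎

## 6 A Matching Lower Bound

Let $T\ge R^2$. Without forecasts, one can run the base algorithm for $\lceil(RT)^{2/3}\rceil$ steps and then commit to the uniform mixture of its policies. Under Assumption 1, this gives $\mathrm{Viol}_i(T)\le3(RT)^{2/3}$. The better of this bound and Theorem 9 cannot be improved by more than a factor $O(\sqrt L)$.

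**Theorem 12 (The price of removing cancellation).** Let $m\ge1$, $R\ge1$, $U\ge0$ and $T\ge R^2$. There is a class of problems with $m$ constraints, and a base algorithm satisfying Assumptions 1 and 2 on each of them with $\zeta=0$, such that every learner suffers, on some problem in the class,
$$\max_i\mathbb E\,\mathrm{Viol}_i(T)\ge\frac1{192}\min\Big\{\sqrt{R\,(mR+\sqrt U)\,T},\ (RT)^{2/3}\Big\}.$$
This holds although a policy with Slater margin $1/4$ is known.

The hard problems contain a chain of policies, each of which reveals the next. A learner pays either for traversing the chain or for never reaching its end.

*Proof.* Set
$$P=\min\{mR+\sqrt U,\ (RT)^{1/3}\},\qquad N=\lceil RT/P\rceil,\qquad\epsilon=\frac{R}{6\sqrt N}.$$
Then $R\le P\le\sqrt N$ and $N\le2RT/P$. The claimed bound is $\sqrt{RPT}/192$.

*Values.* All budgets equal $1/2$. We describe a policy by $y=v-\frac12\mathbf 1$. Let $m'$ be the largest power of two with $m'\le m$. Let $h_1,\dots,h_{m'}\in\{\pm1\}^{m'}$ be the rows of a Hadamard matrix with $h_1=\mathbf 1$. Let $g_j\in\mathbb R^{m+1}$ have loss coordinate $-\mathbb 1\{j=1\}$ and cost coordinates $h_j$, padded with zeros. Write $e_0$ for the unit vector of the loss coordinate.

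The chain starts with $N$ policies with $y=\epsilon e_0$. It continues with $2M$ active policies and ends with a terminal policy with $y=0$. There are two cases for the active part.

- **Case A: $P\le2\sqrt U$.** Let $M=N$ and $a=P/(4\sqrt N)\le1/4$. There are $M$ consecutive pairs with values $\epsilon e_0+\xi ag_1$ and $\epsilon e_0-\xi ag_1$. Each pair has an independent uniform sign $\xi$. Call the first member of each pair *hard*.
- **Case B: $P>2\sqrt U$, and hence $P\le2mR$.** Let $J=\min\{m',\lceil P/R\rceil\}$, $B=\lceil R\sqrt N\rceil$, $M=JB$ and $a=1/4$. For $j=1,\dots,J$ in turn, there are $B$ *hard* policies with value $\epsilon e_0+ag_j$, followed by $B$ policies with value $\epsilon e_0-ag_j$. Note that $P/(4R)\le J\le2P/R$ and $B\le2R\sqrt N$.

In both cases $M\le4N$ and $Ma\ge P\sqrt N/16$.

*Observations.* Let $\Pi=[0,1]$. The first policy of the chain is the point $0$, and the others are independent uniform points. Running a chain policy reveals its value and the location of its successor. Every other point, including $1$, is a fallback with $y=(\frac12,-\frac14,\dots,-\frac14)$ and reveals nothing.

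*Three functionals.* Define
$$A_j(y)=\frac1{m'}\sum_{i=1}^{m'}h_j(i)y_i,\qquad G(y)=y_0+A_1(y),\qquad F(y)=y_0^++\frac1{m'}\sum_{i=1}^{m'}y_i^+ .$$
The functional $G$ equals $0$ at the terminal policy, $\epsilon$ on the rest of the chain, and $1/4$ at a fallback. So $G\ge0$ for all mixtures. A feasible mixture has $A_1\le0$, hence $y_0\ge0$. It follows that $b_0=1/2$ and $\Delta_i=y_i$ for all $i$. Using $|y_i|=2y_i^+-y_i$ and $-A_1\le y_0$, every mixture satisfies
$$G\le F,\qquad|A_j|\le\frac1{m'}\sum_{i=1}^{m'}|y_i|\le2F. \tag{4}$$

*The base algorithm.* It walks along the chain and then stays at the terminal policy. After $n$ steps, the terms $\epsilon e_0$ contribute at most $\epsilon\min\{n,9N\}\le R\sqrt n/2$. The other terms contribute nothing for $n\le N$. For $n>N$, they contribute at most $a$ per coordinate in Case A and at most $aB$ in Case B. Both are at most $R\sqrt n/2$, so Assumption 1 holds.

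In Case B the algorithm forecasts exactly. In Case A it omits the term $\pm\xi ag_1$, which gives squared error at most $2Na^2=P^2/8\le U$ per coordinate. So Assumption 2 holds.

*An arbitrary learner.* Given the history, the unrevealed locations are uniform and $p_t$ has countably many atoms. Hence $p_t$ almost surely puts no mass on them. Call the revealed chain policy that has not yet been run the *frontier*. Let $x_t$ be its mass under $p_t$ if it is hard, and let $x_t=0$ otherwise. Write $F_t$ for $F$ evaluated at $p_t$. We claim that
$$\mathbb E[F_t\mid\text{history}]\ge ax_t/3. \tag{5}$$

In Case A, the sign $\xi$ of a hard frontier is independent of the history. The value of $A_1$ at $p_t$ is a known quantity plus $ax_t\xi$. Its expected absolute value is therefore at least $ax_t$, and (4) gives (5).

In Case B, suppose that the hard frontier is in block $j$. All earlier chain policies have $A_j\ge0$, and fallbacks have $A_j+G\ge0$. Hence $ax_t\le A_j+G\le3F_t$ at $p_t$, which is (5).

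Suppose that the terminal policy is revealed within $T$ rounds with probability at least $1/2$. The sum $\sum_t\mathbb Ex_t$ is the expected number of distinct hard policies that are run, so it is at least $M/2$. By (5),
$$\mathbb E\sum_tF_t\ge\frac{Ma}6\ge\frac{\sqrt{RPT}}{96}.$$
Otherwise, with probability at least $1/2$, every round has $F_t\ge G\ge\epsilon$. Then $\mathbb E\sum_tF_t\ge\epsilon T/2\ge\sqrt{RPT}/17$.

Finally, $\sum_tF_t=\mathrm{Viol}_0(T)+\frac1{m'}\sum_{i=1}^{m'}\mathrm{Viol}_i(T)$. Averaging over the locations and signs gives a fixed problem and a coordinate with the claimed bound. ∎

## 7 Contextual Bandits and Linear CMDPs

Theorem 10 needs a signed guarantee and certified forecasts. We first describe a general way to obtain each.

**Forecasts from shadow samples.** Given an algorithm, request each of its policies twice. The first observation goes to the algorithm. The second, a *shadow sample*, goes to a forecaster. This at most doubles $R$ and $W$. The algorithm never sees the shadow samples, so given its whole sequence of policies they are independent with laws $P_{\pi_1},P_{\pi_2},\dots$. The forecaster therefore faces a fixed sequence of policies, however complicated the algorithm is.

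**Signed guarantees from scalarized learners.** Suppose that each observation contains a vector $y_n\in[0,1]^{m+1}$ with mean $v(\pi_n)$. A *scalarized learner* is shown a weight vector $\lambda_n\in\mathbb R_+^{m+1}$, with $\lambda_{n,0}=1$, before it chooses $\pi_n$. Put $h_n=\|\lambda_n\|_1$ and $Z_n=(\sum_{s\le n}h_s^2)^{1/2}$. The learner *has constant $C$* if, for any adaptive choice of weights, with probability at least $1-\zeta$,
$$\sum_{s\le n}\Big(\langle\lambda_s,v(\pi_s)\rangle-\inf_\pi\langle\lambda_s,v(\pi)\rangle\Big)\le CZ_n\qquad\text{for all }n\le T. \tag{6}$$

**Lemma 13.** A scalarized learner with constant $C$ yields an algorithm satisfying Assumption 1 with $R=\tilde O(C+1)$ and failure probability $O(\zeta\log(eT))$.

This adapts the regularized dual update of Yu et al. (2026), which builds on the exponential potential of Sinha and Vaze (2024). Appendix C gives a full proof.

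### 7.1 Contextual bandits

Contexts are i.i.d. from an unknown distribution $\mathcal D$. There are $K$ actions, and a policy maps contexts to distributions over actions. The learner observes the context $x$, the action $a$ and a vector $y\in[0,1]^{m+1}$ with mean $f^*(x,a)$.

A regression oracle with error $\mathrm{Reg}_{\mathsf{Sq}}\ge1$ outputs estimates $\hat f_n$ with values in $[0,1]^{m+1}$. For any adaptive choice of actions, with probability at least $1-\zeta$, they satisfy
$$\sum_{n\le T}\|\hat f_n(x_n,a_n)-f^*(x_n,a_n)\|_\infty^2\le\mathrm{Reg}_{\mathsf{Sq}} .$$
Separate oracles for the coordinates provide one, with the sum of their errors.

**Theorem 14.** Each of the following holds for all $t\le T$, with failure probability $O(\zeta\log(eT))$.

1. Any algorithm that satisfies Assumption 1, and whose action probabilities can be evaluated, can be converted into one with $\max_i\Delta_i(p_t)=\tilde O\big((R+\sqrt K)\sqrt{m/t}\big)$. No realizability is needed.
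2. Given a regression oracle, there is an oracle-efficient algorithm with $\max_i\Delta_i(p_t)=\tilde O\big(\sqrt{mK\,\mathrm{Reg}_{\mathsf{Sq}}/t}\big)$.

*Proof.* Appendix D constructs forecasts from shadow samples with $W=\tilde O(\sqrt K)$. Theorem 10 then gives part 1.

For part 2 we use inverse-gap weighting (Foster and Rakhlin, 2020, Lemma 3). For scores $\hat g\in[0,1]^K$ and a rate $\gamma>0$, it gives a distribution $p$ such that, for all $g\in[0,1]^K$,
$$\langle p,g\rangle-\min_ag_a\le\frac{2K}\gamma+\frac\gamma4\sum_ap_a(\hat g_a-g_a)^2 .$$
Let $\pi_n(\cdot\mid x)$ be this distribution for the scores $\langle\lambda_n,\hat f_n(x,\cdot)\rangle/h_n$ and the rate $\gamma Z_n/h_n$. Put $\mathrm{err}_n=\mathbb E_{x\sim\mathcal D,\,a\sim\pi_n}\|\hat f_n-f^*\|_\infty^2$. By inequality (7) in the appendix, $\sum_n\mathrm{err}_n\le V:=2\mathrm{Reg}_{\mathsf{Sq}}+2\log(1/\zeta)$ with probability at least $1-2\zeta$. Since $\sum_{s\le n}h_s^2/Z_s\le2Z_n$, the left side of (6) is at most
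$$\sum_{s\le n}\Big(\frac{2Kh_s^2}{\gamma Z_s}+\frac{\gamma Z_s}4\mathrm{err}_s\Big)\le\Big(\frac{4K}\gamma+\frac{\gamma V}4\Big)Z_n .$$
Taking $\gamma=4\sqrt{K/V}$ gives $C=2\sqrt{KV}$. Apply Lemma 13 and part 1. ∎

For $m=1$, summing over $t$ gives cancellation-free regret and violation $\tilde O(\sqrt{KT\,\mathrm{Reg}_{\mathsf{Sq}}})$. At the price of logarithmic factors, this removes the factor $1/\delta$, Slater's condition and the knowledge of $\mathcal D$ from the average-budget result of Pandit et al. (2026).

### 7.2 Linear CMDPs

We use the linear MDP model of Jin et al. (2020). Episodes have $H$ stages, a fixed initial state and finitely many actions. Known features $\phi(x,a)\in\mathbb R^d$ have norm at most $1$. At stage $h$ the learner observes a vector in $[0,1]^{m+1}$ whose $i$-th coordinate has mean $\phi^\top\theta_{h,i}$, with $\|\theta_{h,i}\|\le\sqrt d$. The transition kernel is $\phi^\top\mu_h$, with $\|\int f\,d\mu_h\|\le\sqrt d\,\|f\|_\infty$. The value $v(\pi)$ is the expected total of the observed vectors, divided by $H$. Playing $p_t$ means drawing one policy and following it for the whole episode.

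**Theorem 15.** For feasible linear CMDPs, there is a polynomial-time algorithm with the following guarantee, with failure probability $O(\zeta\log(eT))$. In every episode $t\le T$, the suboptimality and all $m$ excess costs satisfy
$$H\max_i\Delta_i(p_t)=\tilde O\Big(\sqrt{md^3H^4/t}\Big).$$

*Proof.* Appendix E gives a scalarized learner with $C=\tilde O(d^{3/2}H)$. For any sequence of Markov policies, it also gives forecasts from shadow samples with $W=\tilde O(d^{3/2}H)$. Apply Lemma 13 and Theorem 10. ∎

## 8 Conclusion

An algorithm that can forecast its own values can deploy approximately its running average while it continues to learn. Given a signed rate $R$ and a forecast error $U$, the best cancellation-free guarantee is, in the worst case over problems,
$$\tilde\Theta\Big(\min\big\{R\sqrt{mT}+U^{1/4}\sqrt{RT},\ (RT)^{2/3}\big\}\Big).$$

The reduction requires a signed guarantee that holds with high probability on every prefix. It also requires stationarity, since replayed policies must keep their values. It therefore does not cover the per-context result of Pandit et al. (2026) for adversarial contexts. Our lower bound concerns general problem classes, and does not show that the factor $\sqrt m$ is needed in the two models of Section 7.

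# Appendix

We use one standard inequality, proved for example in the appendix of Pandit et al. (2026). If $Y_n\in[0,1]$ is adapted to a filtration $(\mathcal F_n)$, then with probability at least $1-\zeta$,
$$\sum_{n\le T}\mathbb E[Y_n\mid\mathcal F_{n-1}]\le2\sum_{n\le T}Y_n+2\log(1/\zeta). \tag{7}$$

## A Missing Proof in Section 3

*Proof of Lemma 4.* We first show that $\|z_n\|_{\Lambda_n^{-1}}\le w_n$. If $w_n\ge1$, then $\Lambda_n\succeq z_nz_n^\top/w_n$ gives $\|z_n\|^2_{\Lambda_n^{-1}}\le w_n\le w_n^2$. If $w_n<1$, then $n\ge2$ and $w_n\ge\|z_n\|_{\Lambda_{n-1}^{-1}}\ge\|z_n\|_{\Lambda_n^{-1}}$.

*Part 1.* By Cauchy–Schwarz and $\Lambda_n\succeq\Lambda_s$,
$$|\beta_{n,s}|\le\|z_n\|_{\Lambda_n^{-1}}\|z_s\|_{\Lambda_s^{-1}}/w_s\le w_n .$$

*Part 2.* We have
$$\sum_{s\le n}\beta_{n,s}z_s=(\Lambda_n-\Lambda_0)\Lambda_n^{-1}z_n=z_n-\Lambda_0\Lambda_n^{-1}z_n .$$
The first row of $\Lambda_0$ vanishes, so the first coordinate reads $\sum_s\beta_{n,s}=1$. Since $\Lambda_0^2=\Lambda_0\preceq\Lambda_n$, we also have $\|\Lambda_0\Lambda_n^{-1}z_n\|_2\le\|z_n\|_{\Lambda_n^{-1}}\le w_n$.

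*Part 3.* The indices with $w_s=S/s$ contribute at most $S\log(en)$. Every other index has $s\ge2$, $w_s\le1$ and $w_s\le\|z_s\|_{\Lambda_{s-1}^{-1}}$. For such an index,
$$w_s\le2\log(1+w_s)\le2\log\big(1+\|z_s\|^2_{\Lambda_{s-1}^{-1}}/w_s\big)=2\log\frac{\det\Lambda_s}{\det\Lambda_{s-1}} .$$
Also $\operatorname{tr}\Lambda_n\le k+\sum_{s\le n}ks/S\le k+n^2$, so $\det\Lambda_n\le(2n^2)^k$. With $\det\Lambda_1=1/S$ and $k\le S$, the total is at most
$$S\log(en)+2S\log(2n^2)+2\log S\le5S\log(en).\qquad∎$$

## B Missing Proofs in Section 4

*Proof of Lemma 5.* Fix $i$ and put $e_s=u_{s,i}-v_{s,i}$. Consider
$$J_n(\theta)=\theta^\top\Lambda_0\theta+\sum_{s\le n}(v_{s,i}-z_s^\top\theta)^2/w_s .$$
For $n\ge1$ its minimizer is $\theta_n=\Lambda_n^{-1}\sum_{s\le n}z_sv_{s,i}/w_s$. Hence $\rho_{n,i}=v_{n,i}-z_n^\top\theta_n$, and
$$\min J_n=J_{n-1}(\theta_n)+\rho_{n,i}^2/w_n\ge\min J_{n-1}+\rho_{n,i}^2/w_n .$$
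This is the be-the-leader argument of Kalai and Vempala (2005). Sum these inequalities, using $\min J_0=0$. Then bound $\min J_n$ by the value of $J_n$ at the unit vector that selects $u_{s,i}$ from $z_s$. Since $1/w_s\le s/S$,
$$\sum_{s\le n}\frac{\rho_{s,i}^2}{w_s}\le1+\sum_{s\le n}\frac{s\,e_s^2}S\qquad\text{for every }n .$$
Multiply the $n$-th inequality by $\frac1n-\frac1{n+1}$ for $n<T$, and by $\frac1T$ for $n=T$. The multipliers with $n\ge s$ sum to $1/s$. Adding the inequalities gives
$$\sum_{s\le T}\frac{\rho_{s,i}^2}{sw_s}\le1+\frac1S\sum_{s\le T}e_s^2 .\qquad∎$$

*Proof of Lemma 6.* If $0\le\theta\mu_n\le1/2$, then
$$\mathbb Ee^{\theta\tau_n}=\frac1{1-\mu_n(1-e^{-\theta})}\le\frac1{1-\theta\mu_n}\le e^{2\theta\mu_n}.$$
Take $\theta=a_n/(2M)$, multiply over $n$, and apply Markov's inequality. ∎

*Proof of Lemma 7.* Condition on the base run, so that $\mu_s=sw_s$. For $s\le n$ we have $\mu_s\le\max\{S,s\}\le nS$. Lemma 4(3) gives $\sum_{s\le n}\mu_s\le5nSL$. Apply Lemma 6 with $a_s=1$ and $x=\log(T/\zeta)$, and take a union bound over $n\le T$. This gives $\sum_{s\le n}\tau_s\le12nSL$ for all such $n$. Since $n_t\le T$ and $t\le\sum_{s\le n_t}\tau_s$, (2) follows.

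By (1), the left side of (3) is at most $\sum_{n\le T}a_n\tau_n$ with $a_n=(q_n\rho_{n,i})^2$. On the event of Assumption 2, which depends only on the base run, Lemma 5 gives $\sum_na_n\mu_n\le1+U/S$. Apply Lemma 6 with $M=1+U/S$ and $x=\log((m+1)/\zeta)\le L-1$, and take a union bound over $i$. ∎

## C Proof of Lemma 13

Restart the learner on epochs of lengths $1,2,4,\dots$. It suffices to bound all signed prefix sums within an epoch of length $N\le T$ by $\tilde O((C+1)\sqrt N)$, with failure probability $O(\zeta)$.

*The weights.* Let $\iota=\log(4T/\zeta)$, $D=2(C+3\sqrt\iota)$ and $\kappa=1/(4(D+\sqrt N))$. For $i\ge1$, put $g_{n,i}=y_{n,i}-b_i\in[-1,1]$ and $Q_{0,i}=0$. (We may assume $b_i\in[0,1]$.) Define
$$\lambda_{n,i}=\frac\kappa me^{\kappa Q_{n-1,i}},\qquad\nu_n=4\kappa+\frac{Dh_n}{Z_n},\qquad Q_{n,i}=Q_{n-1,i}+g_{n,i}-\nu_n .$$
Write $\Phi_n=\frac1m\sum_{i\ge1}e^{\kappa Q_{n,i}}$, so that $h_n=1+\kappa\Phi_{n-1}$.

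*The noise.* The martingale $X_n=\sum_{s\le n}\sum_{i\ge1}\lambda_{s,i}(y_{s,i}-v_{s,i})$ has increments bounded by $h_s$. By Hoeffding's lemma and Ville's inequality, for each fixed $\eta>0$, we have $X_n\le\eta Z_n^2/2+\iota/\eta$ for all $n$, except with probability $e^{-\iota}$. Deterministically, $1\le Z_n\le\sqrt N(1+e^N)\le2^{3N}$. Take a union bound over $\eta=2^{-j}\sqrt{2\iota}$ for $j=0,\dots,3N$, and use $j=\lfloor\log_2Z_n\rfloor$. This gives $X_n\le3\sqrt\iota\,Z_n$ for all $n\le N$, except with probability $\zeta$.

Since $\inf_\pi\langle\lambda_s,v(\pi)\rangle\le\langle\lambda_s,b\rangle$, (6) now yields
$$\sum_{s\le n}\Delta_0(\pi_s)+\sum_{s\le n}\sum_{i\ge1}\lambda_{s,i}g_{s,i}\le DZ_n/2. \tag{8}$$

*The drift.* Let $x=\kappa(g_{n,i}-\nu_n)\le1$. As $\kappa\nu_n\le1/4$, we have $x^2\le2\kappa^2+\kappa\nu_n/2$. Therefore
$$e^x-1\le x+x^2\le\kappa\Big(g_{n,i}-\frac{Dh_n}{2Z_n}\Big),$$
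and so
$$\Phi_n-\Phi_{n-1}\le\sum_{i\ge1}\lambda_{n,i}g_{n,i}-(h_n-1)\frac{Dh_n}{2Z_n}.$$
Sum this inequality, and use (8) and $\sum_{s\le n}h_s^2/Z_s\ge Z_n$. With $I_n=\sum_{s\le n}h_s/Z_s$, we obtain
$$\Phi_n+\sum_{s\le n}\Delta_0(\pi_s)\le1+DI_n/2. \tag{9}$$

*The bounds.* Since $I_n\le N$ and $\Delta_0\ge-1$, (9) gives $\Phi_n\le\bar\Phi:=1+N+DN/2$. Hence $Z_N\le\sqrt N(1+\bar\Phi)$. We also have $\sum_sh_s^2/Z_s^2\le1+2\log Z_N$, so Cauchy–Schwarz gives $I_n=\tilde O(\sqrt N)$. Now (9) bounds the signed regret by $\tilde O(D\sqrt N)$. For $i\ge1$,
$$\sum_{s\le n}g_{s,i}=Q_{n,i}+\sum_{s\le n}\nu_s\le\frac{\log(m\bar\Phi)}\kappa+4\kappa N+DI_n=\tilde O(D\sqrt N).$$
The maximal Azuma–Hoeffding inequality replaces $g_{s,i}$ by $\Delta_i(\pi_s)$, at an additive cost of $\sqrt{2N\log(m/\zeta)}$ and failure probability $\zeta$. ∎

## D Forecasts for Contextual Bandits

The estimator combines pooled importance weights (Veach and Guibas, 1995) with implicit exploration (Neu, 2015). The final summation resembles the potential argument of Xu and Zeevi (2020).

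Condition on the policy sequence, and let $(x_s,a_s,y_s)$ be the shadow samples. Put $\iota=\log((2m+3)T/\zeta)$ and $M_n(x,a)=\sum_{s\le n}\pi_s(a\mid x)$. To forecast $\pi_n$, take $\eta=\sqrt{n/K}$ and, for $s<n$,
$$\omega_s=\frac{\pi_n(a_s\mid x_s)}{M_n(x_s,a_s)},\qquad\hat\omega_s=\frac{\omega_s}{1+\eta\omega_s}.$$
Let $u_{n,i}$ and $c_n$ be the projections onto $[0,1]$ of
$$\sum_{s<n}\hat\omega_sy_{s,i}-\frac\iota\eta\qquad\text{and}\qquad1-\sum_{s<n}\hat\omega_s+\frac{2\iota}\eta .$$
Neither quantity uses $\mathcal D$.

Define $\chi_n=\mathbb E_{x\sim\mathcal D}\sum_a\pi_n(a\mid x)^2/M_n(x,a)$, with $0/0=0$. Because $\sum_{s<n}\pi_s=M_n-\pi_n$,
$$\sum_{s<n}\mathbb E[\omega_sy_{s,i}]\le v_{n,i},\qquad\sum_{s<n}\mathbb E\omega_s=1-\chi_n,\qquad\sum_{s<n}\mathbb E\omega_s^2\le\chi_n .$$

*Validity.* For $x\ge0$ and $y\in[0,1]$, we have $xy/(1+x)\le xy/(1+xy)\le\log(1+xy)$. By independence,
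$$\mathbb E\exp\Big(\eta\sum_{s<n}\hat\omega_sy_{s,i}\Big)\le\prod_{s<n}\big(1+\eta\,\mathbb E[\omega_sy_{s,i}]\big)\le e^{\eta v_{n,i}} .$$
Thus $v_{n,i}\ge\sum_s\hat\omega_sy_{s,i}-\iota/\eta$, except with probability $e^{-\iota}$. The same argument for $1-y_{s,i}$ gives $v_{n,i}\le1-\sum_s\hat\omega_s(1-y_{s,i})+\iota/\eta$. Together these imply $|u_{n,i}-v_{n,i}|\le c_n$.

*Size.* For $x\ge0$, we have $e^{-x/(1+x)}\le1-x+2x^2$. Hence
$$\mathbb E\exp\Big(-\eta\sum_{s<n}\hat\omega_s\Big)\le\exp\big(-\eta(1-\chi_n)+2\eta^2\chi_n\big).$$
Except with probability $e^{-\iota}$, this gives $c_n\le(1+2\eta)\chi_n+3\iota/\eta$. Over all $n\le T$ and all $i$, these events fail with total probability at most $\zeta$.

Pointwise, with $M_0=0$,
$$\frac{\pi_s^2}{M_s}\le\frac{2\pi_s}{1+M_s}\le2\log\frac{1+M_s}{1+M_{s-1}} .$$
So $\sum_{s\le n}\chi_s\le2K\log(1+n)\le2K\iota$. For $n\ge K$, it follows that
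$$\sum_{s\le n}c_s\le3\sqrt{n/K}\cdot2K\iota+6\iota\sqrt{Kn}=12\iota\sqrt{Kn}.$$
For $n<K$, the sum is at most $n\le\sqrt{Kn}$. Thus $W=12\iota\sqrt K$. ∎

## E The Learner and Forecasts for Linear CMDPs

Both constructions use optimistic least-squares value iteration (Jin et al., 2020).

*The recursion.* A *signal* $\ell$ is a convex combination of the observed coordinates $y_i$ and their complements $1-y_i$. Its mean is linear in $\phi$ with a parameter of norm at most $2\sqrt d$, because $1=\phi^\top\int d\mu_h$.

Given $n-1$ episodes, let $\Gamma_h=I+\sum_{s<n}\phi_{s,h}\phi_{s,h}^\top$. Starting from $V_{H+1}=0$, set
$$\hat\theta_h=\Gamma_h^{-1}\sum_{s<n}\phi_{s,h}\big(\ell_{s,h}+V_{h+1}(x_{s,h+1})\big),$$
$$Q_h=\mathrm{clip}_{[0,H]}\big(\phi^\top\hat\theta_h-\sigma\|\phi\|_{\Gamma_h^{-1}}\big),\qquad V_h=\mathsf O_hQ_h .$$
The operator $\mathsf O_h$ is either the minimum over actions or the average under one of $T$ fixed Markov policies. We take $\sigma=c_0dH\sqrt{\log(2dHT(m+1)/\zeta)}$ for a large absolute constant $c_0$.

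*Confidence.* Let $\mathsf T_hV$ be the mean signal plus the expected next value of $V$. We claim that, with probability at least $1-\zeta$, for all $n$, $h$, signals and state–action pairs,
$$\big|\phi^\top\hat\theta_h-\mathsf T_hV_{h+1}\big|\le\sigma\|\phi\|_{\Gamma_h^{-1}} . \tag{10}$$
We use two published facts.

- For martingale differences $|\xi_s|\le H$, with probability at least $1-\zeta'$, we have $\|\sum_{s<n}\phi_{s,h}\xi_s\|^2_{\Gamma_h^{-1}}\le H^2(d\log(1+T)+2\log(1/\zeta'))$ for all $n\le T$ (Abbasi-Yadkori et al., 2011, Theorem 1).
- The functions $\phi^\top\theta-\sigma\|\phi\|_{\Gamma^{-1}}$ with $\|\theta\|\le2HT$ and $\Gamma\succeq I$ have a $1/T$-cover in supremum norm of logarithmic size $O(d^2\log(2dHT\sigma))$ (Jin et al., 2020, proof of Lemma D.6).

We have $\|\hat\theta_h\|\le2HT$. Clipping and each operator $\mathsf O_h$ are nonexpansive in supremum norm, so the cover transfers to the functions $V_{h+1}$.

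The left side of (10) is at most $\|\phi\|_{\Gamma_h^{-1}}$ times the sum of the ridge bias and the $\Gamma_h^{-1}$-norm of the noise sum. The bias is at most $(H+2)\sqrt d$. For the noise, apply the first fact to each of the $2(m+1)$ basic signals and to each element of each cover, at every stage. Convex combinations of signals follow by the triangle inequality, and discretization adds at most $2$. The total is at most $\sigma$ when $c_0$ is large. This proves (10).

*Consequences.* Backward induction using (10) gives $V_h\le H-h+1$ and
$$0\le\mathsf T_hV_{h+1}-Q_h\le2\sigma\|\phi\|_{\Gamma_h^{-1}} .$$
Let $\pi_n$ be the greedy policy if $\mathsf O_h$ is the minimum, and the fixed policy otherwise. By the left inequality, $V_1(x_1)$ is at most the optimal expected total of the signal in the first case, and at most the expected total under $\pi_n$ in the second. Telescoping the right inequality along $\pi_n$ shows that the expected total under $\pi_n$ is at most $V_1(x_1)+HB_n$, where
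$$B_n=\frac{2\sigma}H\,\mathbb E_{\pi_n}\sum_h\|\phi(x_h,a_h)\|_{\Gamma_h^{-1}} .$$

In both uses below, the $n$-th episode of the data is drawn from $\pi_n$. The elliptical potential bound gives $\sum_{n\le T}\|\phi_{n,h}\|^2_{\Gamma_h^{-1}}\le2d\log(1+T)$, where $\Gamma_h$ is taken before episode $n$ (Abbasi-Yadkori et al., 2011, Lemma 11). Apply Jensen's inequality, and (7) with $Y_n=\frac1H\sum_h\|\phi_{n,h}\|^2_{\Gamma_h^{-1}}$. Except with probability $\zeta$,
$$\sum_{n\le T}B_n^2\le4\sigma^2\big(4d\log(1+T)+2\log(1/\zeta)\big)=\tilde O(d^3H^2). \tag{11}$$

*The scalarized learner.* Run the recursion on the learner's own data, with the minimum operator and the signal $\langle\lambda_n,y\rangle/\|\lambda_n\|_1$, and play greedily. The $n$-th term of (6) is at most $\|\lambda_n\|_1B_n$. Cauchy–Schwarz and (11) give $C=\tilde O(d^{3/2}H)$.

*The forecaster.* Condition on the policy sequence, which makes $\pi_1,\dots,\pi_T$ fixed. Run the recursion on the shadow data, averaging under $\pi_n$. With the signal $y_i$, the number $V_1(x_1)/H$ is a lower bound $u_{n,i}$ on $v_{n,i}$. With the signal $1-y_i$, the number $1-V_1(x_1)/H$ is an upper bound $u'_{n,i}$. Both lie in $[0,1]$ and are within $B_n$ of $v_{n,i}$. Put $c_n=\max_i(u'_{n,i}-u_{n,i})\le2B_n$. Cauchy–Schwarz and (11) give Assumption 3 with $W=\tilde O(d^{3/2}H)$ and failure probability $2\zeta$.

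All these recursions evaluate functions only at stored states, so they take polynomial time. ∎
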